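# Entropy-regularized optimal transport on elliptical distributions and a characterization of $q$-normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Kobayashi solved entropy-regularized optimal transport explicitly for normal distributions and, with the Tsallis entropy, for heavy-tailed $q$-normal distributions. They suggested that the solution extends to other elliptical families. We determine how far it extends. With a single concave entropy defined by rearrangement, the Gaussian formulas for the covariance of the coupling and for the cost hold unchanged for every elliptical family with a nonincreasing generator. For an arbitrary strictly convex, differentiable integral regularizer, we find all elliptical optimal couplings and their costs. Finally, we prove a converse that assumes no symmetry or regularity of the marginals: if the optimal couplings for all small regularization parameters are affine images of one another, then the integral regularizer is a Shannon or Tsallis entropy and the marginals are the matching normal or $q$-normal distributions.

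## 1. Introduction

Optimal transport compares probability measures $P,Q$ on $\mathbb R^n$ through the least expected cost of a coupling. Its entropy-regularized version, popularized by Cuturi [5], is
$$C_\lambda(P,Q):=\inf_{\gamma\in\Pi(P,Q)}\int\|x-y\|^2\gamma(x,y)\,dx\,dy-4\lambda\,\mathrm{Ent}(\gamma),$$
where $\Pi(P,Q)$ is the set of couplings and $\mathrm{Ent}(\gamma)=-\int\gamma\log\gamma$.

Explicit solutions are rare. For $\lambda=0$, the formula for normal distributions [7] holds for any two elliptical distributions with a common generator [12]; different generators are studied in [1]. For $\lambda>0$, Tong and Kobayashi [20, Theorem 3.3] showed that the optimal coupling of two normal distributions is normal, and computed it. The same formula appears in [3, 6, 13, 17], and del Barrio and Loubes [6] showed that it is a lower bound for all marginals with the given means and covariances. There are extensions to unbalanced transport [13], Hilbert spaces [18, 22] and non-product reference measures [10]. These closed forms all use normal marginals and a logarithmic entropy.

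Tong and Kobayashi also treated the Tsallis entropy and $q$-normal marginals with $1<q<1+\frac2{n+2}$ [20, Theorem 4.6]. They expected an extension to other elliptical families. We settle this question in three parts.

- **One entropy for all families.** There is a concave, rearrangement-invariant entropy for which the Gaussian formulas hold for all nonincreasing generators at once (Theorem 3.3). This implies both [20, Theorem 3.3] and the bound of [6].
- **All integral regularizers.** For a regularizer $\int F(\gamma)$, we give a necessary and sufficient condition for an elliptical coupling to be optimal, together with its cost (Theorem 4.4). This solves the Tsallis problem for $1-\frac2n<q<1+\frac2{n+2}$. It includes compactly supported solutions for the quadratic regularization of [15].
- **Rigidity.** In all these solutions, changing $\lambda$ changes the coupling by an affine map. For arbitrary marginals and an integral regularizer, this property along one sequence $\lambda_k\to0$ forces ellipticity (Theorem 5.1). If it holds for all small $\lambda$, only the Shannon and Tsallis cases remain (Theorem 5.2).

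Section 2 fixes notation, and Sections 3–5 contain the three parts in this order. Most of the work lies in Section 5.

Several ingredients come from earlier work. Lemma 3.2 combines standard facts about rearrangements [14, 21], in the spirit of the moment-entropy inequalities of [16]. Lemma 4.2 adapts the cyclical invariance of Bernton, Ghosal and Nutz [2] to general $F$, and our first use of it in Section 5 follows their passage to cyclical monotonicity. Gaussian and Barenblatt profiles are known to govern the small-$\lambda$ asymptotics of entropic and power regularization [4, 11, 19]. Section 5 rescales around the transport map in the same way, although the regularizer there is unknown. To our knowledge, no converse of the kind proved here was available.

## 2. Preliminary

Throughout, $P$ and $Q$ are absolutely continuous probability measures on $\mathbb R^n$ with finite second moments, means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. Couplings are absolutely continuous and are identified with their densities. We write $z=(x,y)$, $\mu=(\mu_1,\mu_2)$, $|S|$ for a determinant, and $\mathrm{vol}$ for Lebesgue measure.

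Let $\mathcal S$ be the set of positive definite matrices $S=\begin{pmatrix}\Sigma_1&K\\K^T&\Sigma_2\end{pmatrix}$. A coupling with covariance $S$ has transport cost
$$T(S):=\|\mu_1-\mu_2\|^2+\mathrm{tr}(\Sigma_1+\Sigma_2-2K).$$

**Definition 2.1 (Elliptical distributions).** A *generator* is a Borel function $g:(0,\infty)\to[0,\infty)$ such that $g(\|z\|^2/2)$ is the density of a random vector $Z\in\mathbb R^{2n}$ with covariance $I$. For a matrix $L$ with $2n$ columns, the law of $m+LZ$ is denoted by $\mathcal E_g(m,LL^T)$ and is called *elliptical*. We call $(P,Q)$ a *$g$-pair* if $P=\mathcal E_g(\mu_1,\Sigma_1)$ and $Q=\mathcal E_g(\mu_2,\Sigma_2)$.

For $S\in\mathcal S$, the law $\mathcal E_g(\mu,S)$ has density
$$|S|^{-1/2}g(r_S(z)),\qquad r_S(z):=\tfrac12(z-\mu)^TS^{-1}(z-\mu).$$
It is a coupling of $P$ and $Q$ exactly when $(P,Q)$ is a $g$-pair. The characteristic function of $Z$ is radial, so $P$ determines $g$ almost everywhere.

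Let $\sigma_1^2,\dots,\sigma_n^2$ be the eigenvalues of $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$. For $\tau>0$, put $\kappa_i(\tau):=\sqrt{\sigma_i^2+\tau^2}-\tau$ and
$$K_\tau:=\Sigma_1^{1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+\tau^2I\big)^{1/2}\Sigma_1^{-1/2}-\tau I,\qquad S_\tau:=\begin{pmatrix}\Sigma_1&K_\tau\\K_\tau^T&\Sigma_2\end{pmatrix}.$$
The next lemma is the matrix computation behind [6, 20].

**Lemma 2.2.** *The matrix $S_\tau$ is the unique minimizer of $T(S)-2\tau\log|S|$ on $\mathcal S$. It is also the only element of $\mathcal S$ whose inverse has off-diagonal blocks $-I/(2\tau)$. Moreover,*
$$|S_\tau|=\prod_{i=1}^n2\tau\kappa_i(\tau),\qquad 0<\frac{d\log|S_\tau|}{d\log\tau}<n.$$

*Proof.* Let $M=(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+\tau^2I)^{1/2}-\tau I$ and $B=\Sigma_1^{-1/2}M\Sigma_1^{-1/2}$. Then $K_\tau=\Sigma_1B$. Since $M^2+2\tau M=\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$, the Schur complement $\Sigma_2-B\Sigma_1B$ equals $2\tau B$. Hence $S_\tau\in\mathcal S$, $|S_\tau|=|2\tau M|$ and $(S_\tau^{-1})_{12}=-I/(2\tau)$.

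The objective is strictly convex in $K$, with gradient $-2I-4\tau(S^{-1})_{12}$. This gives both uniqueness claims. The logarithmic derivative equals $\sum_i\big(1-\tau/\sqrt{\sigma_i^2+\tau^2}\big)$. ∎

## 3. Entropy-Regularized Optimal Transport between Elliptical Distributions

We first modify the Shannon entropy so that the Gaussian solution applies to many families at once. Let $\gamma^*$ be the symmetric decreasing rearrangement of a density $\gamma$ on $\mathbb R^{2n}$. Thus $\{\gamma^*>s\}$ is the centered ball with the same volume as $\{\gamma>s\}$.

**Definition 3.1 (Rearrangement entropy).**
$$\mathrm{Ent}^*(\gamma):=n\log\Big(\frac{\pi e}{n}\int\|z\|^2\gamma^*(z)\,dz\Big).$$

This is the Shannon entropy of the normal distribution with the covariance of $\gamma^*$. It is concave in $\gamma$. Indeed, the mass of $\gamma^*$ in a centered ball is the supremum of $\int_E\gamma$ over sets $E$ of that volume, which is convex in $\gamma$. The tail probabilities and the second moment of $\gamma^*$ are therefore concave.

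**Lemma 3.2.** *If $\gamma$ has covariance $S$, then*
$$\mathrm{Ent}(\gamma)\le\mathrm{Ent}^*(\gamma)\le\tfrac12\log|2\pi eS|.$$
*The second inequality is an equality if and only if $\gamma$ is elliptical with a nonincreasing generator.*

*Proof.* We have $\mathrm{Ent}(\gamma)=\mathrm{Ent}(\gamma^*)$, and normal distributions maximize the entropy for a given covariance. This gives the first inequality.

A volume-preserving affine map takes $\gamma$ to a centered density $\tilde\gamma$ with covariance $|S|^{1/(2n)}I$, and $\tilde\gamma^*=\gamma^*$. Among sets of a given volume, the centered ball is the only minimizer of $\int_E\|z\|^2dz$, up to null sets. Integrating over superlevel sets gives
$$\int\|z\|^2\gamma^*\le\int\|z\|^2\tilde\gamma=2n|S|^{1/(2n)},$$
with equality exactly when $\tilde\gamma=\gamma^*$ a.e. ∎

Evaluating at $\gamma^*$ shows that $\mathrm{Ent}^*$ is the largest rearrangement-invariant functional satisfying this upper bound.

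**Theorem 3.3.** *For all $P,Q$, all $\lambda>0$ and every $\gamma\in\Pi(P,Q)$,*
$$\int\|x-y\|^2\gamma-4\lambda\,\mathrm{Ent}^*(\gamma)\ge G_\lambda,\tag{1}$$
*where*
$$G_\lambda:=\|\mu_1-\mu_2\|^2+\mathrm{tr}(\Sigma_1+\Sigma_2)-2\sum_{i=1}^n\Big(\kappa_i(\lambda)+\lambda\log\big(2\lambda\kappa_i(\lambda)\big)\Big)-4\lambda n\log(2\pi e).$$
*Equality holds if and only if $\gamma=\mathcal E_g(\mu,S_\lambda)$ with $g$ nonincreasing. In particular, for every $g$-pair with $g$ nonincreasing, the unique optimal coupling is $\mathcal E_g(\mu,S_\lambda)$ and the optimal cost is $G_\lambda$.*

*Proof.* Let $S$ be the covariance of $\gamma$. By Lemmas 3.2 and 2.2, the left side of (1) is at least
$$T(S)-2\lambda\log|2\pi eS|\ \ge\ T(S_\lambda)-2\lambda\log|2\pi eS_\lambda|=G_\lambda.$$
The equality cases of the two lemmas give the rest. ∎

The theorem covers all absolutely continuous normal scale mixtures with finite variance, such as Student and Laplace distributions. It also covers the families generated by the densities proportional to $(1-\|x\|^2)_+^p$ with $p\ge n/2$.

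**Corollary 3.3.1** ([20, Theorem 3.3] and [6, Theorem 2.3]). *We always have $C_\lambda(P,Q)\ge G_\lambda$. For normal $P,Q$, equality holds and the unique optimal coupling is $\mathcal N(\mu,S_\lambda)$.*

*Proof.* We have $\mathrm{Ent}\le\mathrm{Ent}^*$, with equality for normal distributions. ∎

The additive constant in $G_\lambda$ agrees with [6]. The term $\log(2\pi\lambda)$ in the arXiv version of [20] should read $\log(2\lambda)$.

## 4. Extension to General Convex Regularization

We now turn to regularizers that, like the Shannon and Tsallis entropies, are integrals of a function of the density.

**Definition 4.1.** A *regularizer* is a continuous, strictly convex function $F:[0,\infty)\to\mathbb R$ with $F(0)=0$ that is differentiable on $(0,\infty)$. We write $f=F'$ and $f(0):=f(0+)\in[-\infty,\infty)$. A coupling $\gamma$ is *admissible* if $F(\gamma)$ is integrable. It is *$\lambda$-optimal* if it attains
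$$C^F_\lambda(P,Q):=\inf_{\gamma\text{ admissible}}\int\|x-y\|^2\gamma+4\lambda\int F(\gamma).$$

There is at most one $\lambda$-optimal coupling. By strict convexity, it suffices to check that the midpoint $\bar\gamma$ of admissible $\gamma,\gamma'$ is admissible. The function $F$ is monotone on some interval $[0,\delta]$, so $|F(\bar\gamma)|\le|F(\gamma)|+|F(\gamma')|$ where $\gamma,\gamma'\le\delta$. The remaining set has finite volume. There $F(\bar\gamma)$ lies between an affine function of $\bar\gamma$ and $(F(\gamma)+F(\gamma'))/2$.

The next two lemmas let us work without dual potentials or growth conditions on $F$.

**Lemma 4.2.** *Let $\gamma$ be $\lambda$-optimal. Suppose that $z_i=(x_i,y_i)$ and $z_i'=(x_{i+1},y_i)$, $i\in\mathbb Z/N\mathbb Z$, are Lebesgue points of $\gamma$, and that all $\gamma(z_i)>0$. Then*
$$\sum_if(\gamma(z_i))\le\sum_if(\gamma(z_i'))+\frac1{2\lambda}\sum_i(x_i-x_{i+1})\cdot y_i.\tag{2}$$
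*Moreover, $\{\gamma=s\}$ is a null set for every $s>0$.*

For $N=2$, the last sum is $(x_1-x_2)\cdot(y_1-y_2)$.

*Proof.* Let $0<2\varepsilon<\min_i\gamma(z_i)$. There is a bounded set $E$ of positive volume such that $|\gamma(z+w)-\gamma(z)|\le\varepsilon$ whenever $w\in E$ and $z$ is one of the $2N$ points. The function $\omega=\sum_i(1_{z_i'+E}-1_{z_i+E})$ has zero marginals. Hence $\gamma'=\gamma+\varepsilon\omega/N$ is an admissible coupling, and it is positive on these $2N$ sets.

By convexity, $F(\gamma')-F(\gamma)\le f(\gamma')\varepsilon\omega/N$ on these sets. Comparing the objectives of $\gamma'$ and $\gamma$ and dividing by $\varepsilon\,\mathrm{vol}(E)/N$, we obtain
$$0\le2\sum_i(x_i-x_{i+1})\cdot y_i+4\lambda\sum_i\big[f(\gamma(z_i')+2\varepsilon)-f(\gamma(z_i)-2\varepsilon)\big].$$
Letting $\varepsilon\downarrow0$ proves (2).

If $\{\gamma=s\}$ had positive volume, it would contain Lebesgue points $z$, $z+(\xi,-\xi)$, $z+(\xi,0)$ and $z+(0,-\xi)$ for some small $\xi\ne0$. Then (2) would give $0\le-\|\xi\|^2$. ∎

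**Lemma 4.3.** *Let $V$ be an open convex subset of a Euclidean space, $\psi:V\to\mathbb R$ a convex function, and $h_0\in[-\infty,\infty)$. Let $h:V\to[h_0,\infty)$ be measurable, with $\Omega=\{h>h_0\}$ of positive volume, and put $\chi=h+\psi$. Suppose that every point of $V$ has a neighborhood $U$ such that*
$$\chi(v)\le\chi(v')\quad\text{for a.e. }(v,v')\in(U\cap\Omega)\times U.$$
*Then $h=\max\{c-\psi,h_0\}$ a.e. for some $c\in\mathbb R$.*

*Proof.* For real $t$, the set $V_t=\{t-\psi>h_0\}$ is open and convex, and $B_t=V_t\cap\{\chi>t\}$ lies in $\Omega$. By hypothesis, one of $U\cap B_t$ and $U\cap V_t\setminus B_t$ is null. Since $V_t$ is connected, $B_t$ is either null or of full measure in $V_t$.

Let $c=\operatorname{ess\,sup}_\Omega\chi$. Each $v\in\Omega$ lies in $B_t$ for all $t$ slightly below $\chi(v)$. So there are rationals $t\uparrow c$ for which $B_t$ is not null, and for these, $\chi>t$ a.e. on $V_t$. The sets $V_t$ increase and $\chi<\infty$. Hence $c$ is finite and $\chi\ge c$ a.e. on $V_c$, so that $V_c\subset\Omega$ up to a null set.

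Conversely, $h\le c-\psi$ a.e. on $\Omega$, so $\Omega\subset V_c$ up to a null set. The claim follows. ∎

**Theorem 4.4.** *Let $F$ be a regularizer, $(P,Q)$ a $g$-pair, $S\in\mathcal S$ and $\lambda>0$. The coupling $\gamma=\mathcal E_g(\mu,S)$ is $\lambda$-optimal if and only if there are $\tau>0$ and $a\in\mathbb R$ such that*
$$S=S_\tau,\qquad f\big(|S_\tau|^{-1/2}g(r)\big)=\max\Big\{a-\frac\tau\lambda r,\ f(0)\Big\}\quad\text{for a.e. }r>0.\tag{3}$$
*In that case,*
$$C^F_\lambda(P,Q)=T(S_\tau)+4\lambda a-4(n+1)\tau.\tag{4}$$

*Proof.* Assume (3) and put $b=\tau/\lambda$. For $s>0$, the set $\{\gamma>s\}$ is a.e. the ellipsoid $\{r_S<R\}$ with $R=(a-f(s))/b$. When $R>0$, the mean of $r_S$ over this ellipsoid is $nR/(n+1)$, so the mean of $a-\frac{n+1}nb\,r_S$ is $f(s)$. Therefore
$$\int F(\gamma)=\int_0^\infty f(s)\,\mathrm{vol}\{\gamma>s\}\,ds=\int\Big(a-\frac{n+1}nb\,r_S\Big)\gamma=a-(n+1)b.$$
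The same computation bounds $\int|F(\gamma)|$ by $|a|+(n+1)b$. Thus $\gamma$ is admissible, and its objective is the right side of (4).

For any admissible $\gamma'$, convexity and (3) give
$$F(\gamma')-F(\gamma)\ge(a-b\,r_S)(\gamma'-\gamma)\quad\text{a.e.},$$
including where $\gamma=0$. By Lemma 2.2, $\|x-y\|^2+4\lambda(a-b\,r_S)$ is a quadratic function of $x$ plus a quadratic function of $y$. Its integral against $\gamma'-\gamma$ vanishes, so $\gamma$ is $\lambda$-optimal.

Conversely, let $\gamma$ be $\lambda$-optimal. We may assume $\mu=0$. Put $h=f(|S|^{-1/2}g)$, $C=-(S^{-1})_{12}$ and $\langle z,z'\rangle=z^TS^{-1}z'$. Let $\mathcal D\subset(0,\infty)$ be the set of Lebesgue points of $g$. By polar coordinates, every $z$ with $r_S(z)\in\mathcal D$ is a Lebesgue point of $\gamma$.

Fix nonzero vectors $e=(\xi,0)$ and $e'=(0,\eta)$, and $r\in\mathcal D$ with $g(r)>0$. Let $z$ run over the ellipse $\{r_S=r\}$ in the plane spanned by $e,e'$, and set
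$$s=-\frac{2\langle z,e\rangle}{\langle e,e\rangle},\qquad s'=-\frac{2\langle z,e'\rangle}{\langle e',e'\rangle},\qquad\theta=-ss'.$$
Then $r_S(z+se)=r_S(z+s'e')=r$ and $r_S(z+se+s'e')=r+\theta\,\xi^TC\eta$. Since $\theta$ is an indefinite quadratic form in $z$, it takes every value in $[-\varepsilon r,\varepsilon r]$, where $\varepsilon>0$ does not depend on $r$. Applying (2) to $z_1=z+se$ and $z_2=z+s'e'$ gives
$$h(r)\le h(r+\theta\,\xi^TC\eta)+\frac{\theta\,\xi\cdot\eta}{2\lambda}\tag{5}$$
whenever $|\theta|\le\varepsilon r$ and $r+\theta\,\xi^TC\eta\in\mathcal D$.

Taking both signs of $\theta$ shows that $\xi^TC\eta=0$ implies $\xi\cdot\eta=0$. So every $\eta\neq0$ is an eigenvector of $C$ with a nonzero eigenvalue, and $C=I/(2\tau)$ for some real $\tau\ne0$.

With $\xi=\eta$, (5) is the hypothesis of Lemma 4.3 for $V=(0,\infty)$, $\psi(r)=\tau r/\lambda$ and $h_0=f(0)$. Hence $h=\max\{a-\tau r/\lambda,f(0)\}$ a.e. If $\tau<0$, then $g$ would be nondecreasing, which is impossible. So $\tau>0$, and $S=S_\tau$ by Lemma 2.2. ∎

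The Tsallis and Shannon entropies correspond to $F_\alpha(s)=(s^\alpha-s)/(\alpha-1)$ for $0<\alpha\neq1$ and $F_1(s)=s\log s$. For $\alpha>\frac n{n+1}$, put $\beta=(n+1)\alpha-n$ and
$$g_\alpha(r):=c_\alpha\Big(1-\frac{(\alpha-1)r}\beta\Big)_+^{1/(\alpha-1)},\qquad c_\alpha:=(2\pi\beta)^{-n}\prod_{j=1}^n\big(1+j(\alpha-1)\big),$$
with $g_1(r)=(2\pi)^{-n}e^{-r}$. The image of Lebesgue measure under $\|z\|^2/2$ is $(2\pi)^nr^{n-1}dr/(n-1)!$. Beta integrals show that $g_\alpha$ has mass $1$ and mean $n$ with respect to it, so $g_\alpha$ is a generator.

Integrating out $n$ variables adds $n/2$ to the exponent. Thus the $g_\alpha$-pairs are exactly the pairs of $q$-normal distributions with
$$\frac1{1-q}=\frac1{\alpha-1}+\frac n2,\tag{6}$$
where $q=1$ when $\alpha=1$. Here a $q$-normal density is proportional to $[1-(1-q)(x-m)^TA(x-m)]_+^{1/(1-q)}$ with $A$ positive definite, and $q=1$ means normal. As $\alpha$ varies, $q$ ranges over $(1-\frac2n,1+\frac2{n+2})$. Relation (6) also shows that the denominator $2-n(q-1)$ in the arXiv version of [20, Theorem 4.6] should be $2+n(q-1)$.

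**Corollary 4.4.1.** *Let $F=F_\alpha$ and $\lambda>0$. An elliptical $\lambda$-optimal coupling exists if and only if $\alpha>\frac n{n+1}$ and $(P,Q)$ is a $g_\alpha$-pair. It is then $\mathcal E_{g_\alpha}(\mu,S_\tau)$, where $\tau$ is the unique positive solution of*
$$\tau|S_\tau|^{(\alpha-1)/2}=\frac{\alpha\,c_\alpha^{\alpha-1}}\beta\,\lambda.\tag{7}$$
*The cost is $T(S_\tau)+4(\tau-\lambda)/(\alpha-1)$ for $\alpha\ne1$, and $G_\lambda$ for $\alpha=1$.*

*Proof.* According as $\alpha>1$, $\alpha=1$ or $\alpha<1$, condition (3) forces $g^{\alpha-1}=(A-Br)_+$, $\log g=A-Br$ or $g^{\alpha-1}=A+Br$, with $B>0$. In the last case, finite mass and variance require $A>0$ and $\alpha>\frac n{n+1}$. In each case, the mass and covariance determine $A$ and $B$, so $g=g_\alpha$.

For $g=g_\alpha$, comparing slopes turns (3) into (7), with $a=(\beta\tau/\lambda-1)/(\alpha-1)$ when $\alpha\neq1$. By Lemma 2.2, the logarithm of the left side of (7) has derivative greater than $1/2$ in $\log\tau$. So there is exactly one solution. The cost follows from (4), or from Corollary 3.3.1 when $\alpha=1$. ∎

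## 5. Characterization of Normal and $q$-Normal Distributions

We now drop the assumption that the marginals or the couplings are elliptical. The marginal densities may be discontinuous or unbounded, and their supports are arbitrary.

**Theorem 5.1.** *Let $F$ be a regularizer and let $\lambda_k\to0$. Suppose that $\lambda_k$-optimal couplings $\gamma_k$ of $P$ and $Q$ exist and are affine images of one another. Then they are elliptical, and hence are given by (3).*

The proof first identifies the common shape of the $\gamma_k$ in the directions transverse to the limiting transport map. This shape solves a rearrangement problem uniquely, which forces it to have many symmetries.

*Proof.* We may assume $\mu=0$, and we pass to subsequences freely. There are a centered random vector $Z\in\mathbb R^{2n}$, with covariance $I$ and a finite Borel density $\zeta$, and invertible matrices $A_k=\binom{X_k}{Y_k}$ with $n\times2n$ blocks, such that $A_kZ\sim\gamma_k$. We use the versions
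$$\gamma_k(A_kw)=t_k\zeta(w),\qquad t_k=|A_kA_k^T|^{-1/2}.$$
Since $X_kX_k^T=\Sigma_1$ and $Y_kY_k^T=\Sigma_2$, we have $\inf_kt_k>0$, and we may assume $X_k\to X$ and $Y_k\to Y$. Both limits have rank $n$, and $XZ\sim P$, $YZ\sim Q$.

Let $\mathcal G$ be the group of linear maps preserving the law of $Z$. It is a closed subgroup of $O(2n)$. We must show that it contains $SO(2n)$.

*Step 1: reduction to $X=Y$.* Let $Z_1,\dots,Z_N$ be independent copies of $Z$, with $N\ge2$ and indices modulo $N$. Almost surely, (2) applies to the points $(x_i,y_i)=A_kZ_i$.

The probability that $\gamma_k(x_i,y_i)=t_k\zeta(Z_i)<1/R$ tends to zero as $R\to\infty$, uniformly in $k$. So does the probability that $\gamma_k(x_{i+1},y_i)>R$, because $(x_{i+1},y_i)\sim P\otimes Q$ and $\mathrm{vol}\{\gamma_k>R\}\le1/R$. Outside these events,
$$\sum_iX_k(Z_i-Z_{i+1})\cdot Y_kZ_i\ge2\lambda_kN\big(f(1/R)-f(R)\big).$$
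Letting $k\to\infty$ and then $R\to\infty$, and using continuity, we obtain
$$\sum_iX(w_i-w_{i+1})\cdot Yw_i\ge0\tag{8}$$
for all $w_i$ in the support of $Z$. The support has positive volume, so it contains a small homothetic copy of any finite configuration. The left side of (8) is translation invariant and homogeneous. Hence (8) holds for all $w_i\in\mathbb R^{2n}$.

Taking Riemann sums in both orientations shows that $\oint Yw\cdot X\,dw=0$ on every closed polygon. Thus $X^TY$ is symmetric. It is positive semidefinite by the case $N=2$. Multiplying $X^TY=Y^TX$ on the left by $X$ gives $Y=BX$ for some matrix $B$. Since $X$ and $Y$ have rank $n$, the matrix $B$ is symmetric and positive definite. In particular, $\lim A_k$ is singular, so
$$t_k\to\infty.\tag{9}$$

The map $(x,y)\mapsto(B^{1/2}x,B^{-1/2}y)$ preserves volume and $x\cdot y$. It therefore preserves optimality, and it clearly preserves ellipticity. After applying it, we may assume $X=Y$ and $P=Q$.

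*Step 2: rescaling.* Let $V=\ker X$ and write $w=(u,v)\in V^\perp\oplus V$. Write $X_k-Y_k=\delta_kD_k$ with $\delta_k>0$ and $\|D_k\|=1$, and assume $D_k\to D$.

By uniqueness, $\gamma_k$ is invariant under the exchange of $x$ and $y$. Conjugating this exchange by $A_k$ gives an involution $J_k\in\mathcal G$. Its $(-1)$-eigenspace is $\ker(X_k+Y_k)$, and $D_kJ_k=-D_k$. Since $J_k$ is orthogonal, it converges to $(u,v)\mapsto(u,-v)$. Consequently,
$$\zeta(u,v)=\zeta(u,-v)\quad\text{a.e.},\tag{10}$$
and $D$ vanishes on $V^\perp$. So $\psi(v):=\frac12\|Dv\|^2$ is a nonzero quadratic form on $V$.

Let $m=\operatorname{ess\,sup}\zeta\in(0,\infty]$, fix $s_0\in(0,m)$, and define the increasing functions
$$H_k(s):=2\lambda_k\delta_k^{-2}\big(f(t_ks)-f(t_ks_0)\big),\qquad s\ge0.$$
For $e,e'\in V$, let $e_k$ and $e_k'$ be their orthogonal projections onto $\ker Y_k$ and $\ker X_k$, respectively. Then $e_k\to e$, $e_k'\to e'$, and
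$$A_ke_k=(\delta_kD_ke_k,0),\qquad A_ke_k'=(0,-\delta_kD_ke_k').$$
For a.e. $(w,e,e')$ such that $\zeta(w)$ and $\zeta(w+e_k+e_k')$ are positive, (2) gives
$$H_k(\zeta(w))+H_k(\zeta(w+e_k+e_k'))\le H_k(\zeta(w+e_k))+H_k(\zeta(w+e_k'))-D_ke_k\cdot D_ke_k'.$$

Translation is continuous in $L^1$. So the four arguments of $H_k$ converge in $L^1_{\rm loc}$ as functions of $(w,e,e')$, and we may assume that they converge a.e. Substitute $v'=v+e+e'$. For a.e. $(u,v,v',e)$ with $\zeta(u,v)>0$ and $\zeta(u,v')>0$, we obtain for large $k$
$$H_k(s_{1k})+H_k(s_{2k})\le H_k(s_{3k})+H_k(s_{4k})-De\cdot D(v'-v-e)+o(1),\tag{11}$$
where
$$(s_{1k},s_{2k},s_{3k},s_{4k})\to\big(\zeta(u,v),\ \zeta(u,v'),\ \zeta(u,v+e),\ \zeta(u,v'-e)\big).$$

We claim that $H_k(s')-H_k(s)$ is bounded in $k$ whenever $0<s<s'<m$. Consider the conditions
$$\zeta(u,v)>s',\qquad\zeta(u,v+e)<s,\qquad\zeta(u,v'-e)<\zeta(u,v').$$
They hold on a set of positive measure, as we see by choosing $(u,v)$, $e$ and $v'$ in turn. Indeed, a nonzero integrable function $\zeta(u,\cdot)$ is below $s$ on a set of infinite volume. For $e\ne0$, it cannot satisfy $\zeta(u,\cdot-e)\ge\zeta(u,\cdot)$ a.e., since equality of the integrals would make it periodic.

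At a point satisfying these conditions and (11), we eventually have $s_{1k}>s'$, $s_{3k}<s$ and $s_{4k}<s_{2k}$. Hence $H_k(s')\le H_k(s)+O(1)$, as claimed.

Since $H_k(s_0)=0$, Helly's selection theorem lets us assume that $H_k$ converges pointwise on $(0,m)$ to a finite nondecreasing function $H$. Put $H(0):=H(0+)\in[-\infty,\infty)$.

*Step 3: the transverse profile.* By the last claim of Lemma 4.2, for a.e. $w$ the value $\zeta(w)$ is either $0$ or a continuity point of $H$ in $(0,m)$. By monotonicity, $H_k(s_k)\to H(s)$ if $s_k$ tends to such a continuity point $s$, and $\limsup H_k(s_k)\le H(0)$ if $s_k\to0$. We may therefore pass to the limit in (11).

Fix $u$ outside a null set, and suppose that $\Omega=\{v:\zeta(u,v)>0\}$ has positive volume. Put $h=H(\zeta(u,\cdot))$ and $\chi=h+\psi$. Since
$$\psi(v)+\psi(v')-\psi(v+e)-\psi(v'-e)=De\cdot D(v'-v-e),$$
the limit of (11) reads
$$\chi(v)+\chi(v')\le\chi(v+e)+\chi(v'-e)\quad\text{for a.e. }(v,v',e)\in\Omega\times\Omega\times V.\tag{12}$$

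There is $\varepsilon>0$ such that $\Omega\cap(\Omega+e)$ has positive volume for $\|e\|<\varepsilon$. By (10), the map $v'\mapsto e-v'$ preserves this set and reverses the sign of $\chi(v'-e)-\chi(v')$, up to null sets. This difference is thus nonpositive on a subset of positive volume, and (12) yields
$$\chi(v)\le\chi(v+e)\quad\text{for a.e. }(v,e)\text{ with }v\in\Omega,\ \|e\|<\varepsilon.\tag{13}$$

The function $h$ cannot be constant on a subset of $\Omega$ of positive volume. Otherwise, (13) would make $\psi$ constant on a set of positive volume. In particular, $\Omega=\{h>H(0)\}$ up to a null set. Lemma 4.3 now gives
$$h=\max\{c(u)-\psi,\ H(0)\}\quad\text{a.e.}$$
The function $c$ is measurable, because $c(u)$ is the a.e. value of $\chi$ on $\Omega$. For all other $u$, set $c(u)=-\infty$.

Define $\varphi(\theta)=\sup\{s\in(0,m):H(s)<\theta\}$, with $\sup\emptyset=0$. This function is nondecreasing and vanishes for $\theta\le H(0)$. Also $\varphi(H(s))=s$, unless $H(s)$ is one of the countably many values that $H$ takes on an interval. Those values are taken by $h$ only on a null subset of $\Omega$. Hence
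$$\zeta=\varphi(W)\quad\text{a.e.},\qquad W(u,v):=c(u)-\psi(v).\tag{14}$$

Integrability of $\zeta$ forces $\psi$ to be positive definite. By (14), the covariance of the $V$-component of $Z$ is then proportional to $(\nabla^2\psi)^{-1}$. This covariance is the identity, so $\psi$ is a positive multiple of $\|v\|^2$.

*Step 4: every $O\in O(2n)$ with $XOZ\sim P$ belongs to $\mathcal G$.* Let $\zeta'$ be the density of $OZ$. It is equimeasurable with $\zeta$. It has the same $u$-marginal as $\zeta$, because $X$ vanishes on $V$ and is injective on $V^\perp$. It also has covariance $I$, so $\int\psi\zeta'=\int\psi\zeta$.

For real $\theta$, let $E=\{W>\theta\}$, $s=\varphi(\theta)$ and $\Delta(\theta)=\int_E(\zeta-\zeta')$. We claim that
$$\Delta(\theta)\ge0,\quad\text{with equality only if }\zeta'\le\varphi(\theta)\text{ a.e. on }\{W\le\theta\}.\tag{15}$$
By (14), $\zeta\ge s$ a.e. on $E$ and $\zeta\le s$ a.e. off $E$. If $s=0$, then $\int_E\zeta=1$. If $s=\infty$, then $E$ is null. In both cases (15) is immediate. Otherwise $E$ has finite volume, and (15) follows from
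$$\int_E\zeta'\le s\,\mathrm{vol}(E)+\int(\zeta'-s)_+=s\,\mathrm{vol}(E)+\int(\zeta-s)_+=\int_E\zeta.$$

Let $[\,\cdot\,]_R$ denote truncation to $[-R,R]$. Since the $u$-marginals agree,
$$\int_{-R}^R\Delta(\theta)\,d\theta=\int[W]_R(\zeta-\zeta')=\int\big([W]_R-[c]_R\big)(\zeta-\zeta').$$
Both densities vanish a.e. where $c=-\infty$, and $|[W]_R-[c]_R|\le\psi$. By dominated convergence, the right side tends to $-\int\psi(\zeta-\zeta')=0$ as $R\to\infty$. Hence $\Delta=0$ a.e.

Applying (15) to a countable dense set of such $\theta$ gives $\zeta'\le\varphi(W+)$ a.e. on $\{W>-\infty\}$. The finite level sets of $W$ are null, and $\varphi$ has at most countably many jumps. So $\zeta'\le\zeta$ a.e., and therefore $\zeta'=\zeta$ a.e.

*Step 5: generating all rotations.* Since $X_kX_k^T=XX^T$, we have $X_k=XO_k$ for some orthogonal $O_k$. Let $O$ be an orthogonal map that is the identity on $(\ker X_k)^\perp$. Then $XO_kO=X_k$. Step 4 shows that both $O_k$ and $O_kO$ lie in $\mathcal G$, so $O\in\mathcal G$. The same argument applies to $Y_k$.

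In particular, $\mathcal G$ contains the reflection along every unit vector of $\ker X_k$ or $\ker Y_k$. These subspaces are complementary, and both converge to $V$. The product of the reflections along $e$ and $e'$ rotates their plane by twice the angle between them.

If $n=1$, the closed group $\mathcal G$ thus contains arbitrarily small nontrivial rotations, and hence $SO(2)$.

If $n\ge2$, fix a large $k$. The function $e\cdot e'$ is real analytic and nonconstant on the connected product of the unit spheres of the two kernels. So the pairs whose angle is an irrational multiple of $\pi$ are dense. For these pairs, $\mathcal G$ contains all rotations of their plane, and its Lie algebra contains $e\wedge e'=e{e'}^T-e'e^T$. By continuity, this holds for all pairs. The Lie algebra also contains $e\wedge e'$ when both vectors lie in the same kernel. These matrices span $\mathfrak{so}(2n)$, so $\mathcal G\supset SO(2n)$. ∎

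Step 5 is a special case of the generation of orthogonal groups by reflections [9]. We can now complete the classification.

**Theorem 5.2.** *For a regularizer $F$ and marginals $P,Q$, the following are equivalent.*

*(i) There is an uncountable set $\Lambda\subset(0,\infty)$ with $\inf\Lambda=0$ such that the $\lambda$-optimal couplings, $\lambda\in\Lambda$, exist and are affine images of one another.*

*(ii) For every $\lambda>0$, the $\lambda$-optimal coupling exists and is elliptical.*

*(iii) $F(s)=cF_\alpha(s)+c's$ for some $c>0$, $c'\in\mathbb R$ and $\alpha>\frac n{n+1}$, and $P,Q$ are $q$-normal with $q$ given by (6).*

*Proof.* Corollary 4.4.1, with $c\lambda$ in place of $\lambda$, shows that (iii) implies (ii). All elliptical couplings of $P$ and $Q$ have the same generator, so (ii) implies (i).

Assume (i). By Theorem 5.1, all these couplings are elliptical, with a common generator $g$. By (3), we may take $g$ continuous and strictly decreasing where it is positive. Let $m=g(0+)$, and let $\rho$ be the inverse of $g$ on $(0,m)$. For $\lambda\in\Lambda$, (3) becomes
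$$f(t_\lambda s)=a_\lambda-\frac{\tau_\lambda}\lambda\rho(s)\quad(0<s<m),\qquad t_\lambda=|S_{\tau_\lambda}|^{-1/2}.\tag{16}$$
The number $t_\lambda$ determines $\tau_\lambda$ by Lemma 2.2, and then $\lambda$ by (16). So the set $\mathcal T=\{t_\lambda:\lambda\in\Lambda\}$ is uncountable. It is unbounded by (9).

Choose $t_0\in\mathcal T$ with uncountably many elements of $\mathcal T$ above it. Let $\mathcal L$ be the span of $1$ and $f$, as functions on $(0,t_0m)$, and let
$$\Theta=\{\theta\in(0,1]:f(\theta\,\cdot)\in\mathcal L\}.$$
This set is closed in $(0,1]$ and closed under multiplication. By (16), it contains $t/t'$ whenever $t,t'\in\mathcal T$ and $t_0\le t<t'$. Such ratios come arbitrarily close to $1$, so $\Theta=(0,1]$.

Averaging $f(\theta\,\cdot)$ against a smooth probability density compactly supported in $(0,1)$ gives a smooth nonconstant element of $\mathcal L$. Hence $f$ is smooth on $(0,t_0m)$. Differentiating at $\theta=1$ gives
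$$sf'(s)=(\alpha-1)f(s)+\text{constant}$$
for some real $\alpha$. Thus, on this interval, $f$ is an affine function of $s^{\alpha-1}$, or of $\log s$ if $\alpha=1$.

By (16), the same is true of $\rho$, and then of $f$ on $(0,tm)$ for every $t\in\mathcal T$. Since $\mathcal T$ is unbounded, it is true on $(0,\infty)$. As $f$ is increasing and integrable at $0$, we get $F=cF_\alpha+c's$ with $c>0$ and $\alpha>0$. Corollary 4.4.1 now gives (iii). ∎

Neither condition on $\Lambda$ can be dropped.

To see that $\inf\Lambda=0$ is needed, note that the densities in Corollary 4.4.1 are uniformly bounded for $\lambda\ge1$. By (3), they remain optimal if $F_\alpha$ is replaced by any regularizer that agrees with it up to this bound.

To see that a countable set does not suffice, take $f(s)=\log s+\frac12\sin\log s$. Let $g(r)=f^{-1}(-br)/t_0$, with $b,t_0>0$ chosen to make $g$ a generator. Then
$$f\big(t_0e^{2\pi k}g(r)\big)=2\pi k-br\qquad(k\in\mathbb Z).$$
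For any $g$-pair and all large $k$, choose $\tau_k$ with $|S_{\tau_k}|^{-1/2}=t_0e^{2\pi k}$. By Theorem 4.4, $\mathcal E_g(\mu,S_{\tau_k})$ is optimal for $\lambda_k=\tau_k/b\to0$, although the regularizer is not of the form in (iii).

## 6. Conclusions and Future Work

We determined the scope of the Gaussian solution of entropy-regularized optimal transport.

- With the rearrangement entropy, the matrix $S_\lambda$ and the cost $G_\lambda$ solve the problem for every elliptical family with a nonincreasing generator. This is a regularized counterpart of Gelbrich's theorem.
- With any integral regularizer, every elliptical optimal coupling has covariance $S_\tau$ for some $\tau$, and its cost is given by (4).
- Among integral regularizers, the extension proposed in [20] holds for all $\lambda$ exactly in the Shannon and Tsallis cases, with $1-\frac2n<q<1+\frac2{n+2}$. No further case appears if ellipticity is weakened to the requirement that the couplings be affine images of one another.

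Our results use finite second moments and Lebesgue measure as the reference. It remains to treat general divergences from $P\otimes Q$, as in [4, 8], and to decide whether Theorem 5.1 holds for distinct parameters accumulating at a positive value.
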